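# The cost of removing duplication from a quantum neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of a quantum neural network is the number of expectation values that it measures. The duplication-free network of Hou et al. achieves universality with a single copy of the input, but the width that it needs was left undetermined. We ask how many duplication-free neurons it takes to replace one neuron acting on two copies. We answer this for functions of the subsystem purity or the collision probability of a random pure state. If the two-copy observable has $D$ Pauli terms, then as $D\to\infty$ the best network of width between $D^k$ and $D^{k+1}$ captures exactly the Hermite components of the activation up to degree $k$. On a fixed register, one two-copy sigmoid costs $\Theta(\log^{D-1}(1/\epsilon))$ neurons at error $\epsilon$. On $n$ qubits, $D$ can equal $2^n-1$. The lower bounds allow arbitrary circuits, observables, activations and weights. The first result rests on a general inequality, which bounds the width from below by the entanglement that the target observable creates between copies of the input.

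## I. Introduction

The expectation value of an observable is linear in the input density matrix, so a quantum neural network (QNN) must obtain its nonlinearity elsewhere. One source is duplication, in which the circuit acts on several copies of the input [2–4]. Hou, Zhou, Li, Jin and Wang [1] proposed another. Their duplication-free quantum neural network (DQNN) measures many observables on one copy, applies a classical sigmoid to each expectation value, and takes a weighted sum. They prove a universality theorem. For polynomial targets in dimension $d$, they obtain a complexity of $\mathrm{poly}(\log d)$ times the number of observables.

The comparison between the two designs depends on this last factor, which Ref. [1] does not estimate. Recent lower bounds for QNNs concern linear readouts [5] or data re-uploading [6], and they do not determine it either. The difficulty is that each neuron has a trainable observable with $d^2$ parameters, and the outputs of different neurons can cancel.

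We determine the order of the width for a basic family of duplicated targets, namely one activation function applied to a SWAP test or a collision test. We first prove a lower bound for observables on any even number of copies (Theorem 1). We then find the limiting error as a function of width on large registers (Theorem 2), and the width needed for high accuracy on a fixed register (Theorem 3). In both regimes the lower bound on width matches a construction up to a constant factor. To our knowledge, such matching bounds were not known for networks with trainable quadratic pre-activations.

## II. Two types of lower bounds on width

Analytic lower bounds tolerate approximation error. Eldan and Shamir [7] use Fourier supports, and Daniely [8] uses spherical harmonics. Nichani, Damian and Lee [9] treat functions of a quadratic form and exploit its approximately Gaussian distribution. Bruna [10] bounds tensor ranks in each Wiener chaos, and Bortolotto, Ganacim and Oliveira [11] treat radial functions of Gaussian inputs. These arguments concern *ridge* neurons, which are functions of a linear form in the input. A DQNN neuron is a function of a Hermitian quadratic form in the amplitudes.

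Algebraic lower bounds count independent derivatives. Sylvester's catalecticant method shows that $(y_1^2+\dots+y_D^2)^k$ is not a combination of fewer than $\binom{D+k-1}{k}$ powers of linear forms [12]. Kayal's shifted partial derivatives [13] extend the method to powers of quadratics, by multiplying the derivatives by auxiliary polynomials. These bounds concern exact identities.

We combine the two types. An expectation value $\langle\psi|B|\psi\rangle$ is linear in the bra, so a DQNN behaves like a ridge network if we differentiate only the bra. We take Kayal's auxiliary polynomials to depend only on the ket, so that they commute with these derivatives. Toeplitz operators, in the manner of Berezin [14], then turn the rank bound into a bound on the mean squared error.

## III. DQNN and its width

Let $d=2^n$, let $\psi\in\mathbb C^d$ be a Haar-random unit vector, and write $\langle B\rangle=\langle\psi|B|\psi\rangle$ and $\|f\|^2=\mathbb E|f(\psi)|^2$. Let $Q_m$ be the set of functions

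$$q(\psi)=\sum_{j=1}^m g_j(\langle B_j\rangle),\tag{1}$$

where each $B_j$ is Hermitian and each $g_j:\mathbb R\to\mathbb R$ makes its summand square-integrable. The best error at width $m$ is

$$\mathcal E_m(f)=\inf_{q\in Q_m}\|f-q\|^2.\tag{2}$$

The network of Ref. [1] lies in $Q_m$ with $m=n_{\rm cir}n_{\rm obs}$. Circuits of any depth, ancillas and noise can all be absorbed into the $B_j$. Throughout, $C_k$ denotes a constant that depends only on $k$.

Our first result concerns observables on $2k$ copies. Its partial-trace condition removes the part of the target that fewer copies can produce.

**Theorem 1.** *Let $O\ne0$ be a Hermitian operator supported on the symmetric subspace of $(\mathbb C^d)^{\otimes 2k}$, whose partial trace over one copy vanishes. Let $f(\psi)=\langle\psi^{\otimes2k}|O|\psi^{\otimes2k}\rangle$. Let $\rho_\psi$ be the unnormalized reduced state of the vector $O|\psi^{\otimes 2k}\rangle$ on $k$ copies, and put*

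$$r(O)=\frac{(\mathbb E\operatorname{Tr}\rho_\psi)^2}{\mathbb E\operatorname{Tr}\rho_\psi^2}.$$

*Then for all $d$ and $m$,*

$$\mathcal E_m(f)\ge\Big(1-C_k\sqrt{m/r(O)}\Big)\|f\|^2.\tag{3}$$

The proof is in Appendix A. The number $r(O)$ is an effective Schmidt rank. A DQNN whose width is much smaller than this rank does essentially no better than the zero function.

## IV. Width comparison with a two-copy neuron

Let $\mathcal P$ be a set of $D$ nonidentity Pauli strings, and put $\mathcal G=\mathcal P\cup\{I\}$. We call $\mathcal P$ *admissible* if $\mathcal G$ is closed under multiplication up to phases and some state $\psi_0$ has $\langle\psi_0|P|\psi_0\rangle=0$ for all $P\in\mathcal P$. The vectors $P\psi_0$ with $P\in\mathcal G$ are then orthonormal, so $D+1\le d$. Define the two-copy expectation value and its standardization by

$$p(\psi)=\sum_{P\in\mathcal P}\langle P\rangle^2,\qquad \hat p=\frac{p-\mathbb Ep}{\sqrt{\operatorname{Var}p}}.\tag{4}$$

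There are two main examples, each measurable on two copies with $O(n)$ gates.

* **Subsystem purity.** Take all nonidentity strings on a set $A$ of at most $n/2$ qubits, and let $\psi_0$ be maximally entangled between $A$ and its complement. Then $D=4^{|A|}-1$, and the purity of $A$ is $(1+p)/2^{|A|}$.
* **Collision probability.** Take all nonidentity strings of $I$ and $Z$, with $\psi_0=|+\rangle^{\otimes n}$. Then $D=d-1$ and $\sum_i|\psi_i|^4=(1+p)/d$.

An exact calculation shows what to expect. Suppose that $p^k$ has the form (1) with polynomial activations. After we homogenize it, this identity remains valid when the bra and ket vary independently. Fix the ket at $|\psi_0\rangle$ and take the bra to be $\langle\psi_0|(I+\sum_Py_PP)$. Then $\langle P\rangle$ becomes $y_P$, and every $\langle B_j\rangle$ becomes affine in $y$. The catalecticant bound, applied to the terms of degree $2k$, gives

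$$m\ge\binom{D+k-1}{k}.\tag{5}$$

This number has order $D^k$ for fixed $k$, and order $k^{D-1}$ for fixed $D$. The next two theorems show that both orders persist under approximation.

Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. For $h:\mathbb R\to\mathbb R$ that is almost everywhere continuous and of at most polynomial growth, write $h=\sum_jh_j\mathrm{He}_j/\sqrt{j!}$ in Gaussian $L^2$.

**Theorem 2.** *Fix such an $h$ and an integer $k\ge0$. Consider any sequence of admissible families with $D\to\infty$.*

1. *If $m\ge C_kD^k$, then $\limsup\mathcal E_m(h(\hat p))\le\sum_{j>k}h_j^2$.*
2. *If $m=o(D^{k+1})$, then $\liminf\mathcal E_m(h(\hat p))\ge\sum_{j>k}h_j^2$.*

*In particular, when $D^k\ll m\ll D^{k+1}$,*

$$\mathcal E_m(h(\hat p))\longrightarrow\sum_{j>k}h_j^2.\tag{6}$$

The proof is in Appendix B. Part 1 also holds when the activations are restricted to the weighted sigmoids of Ref. [1].

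**Corollary 1.** *Fix $k\ge1$ and $0<\epsilon<1$. As $D\to\infty$, the least width that approximates $\mathrm{He}_k(\hat p)$ with relative squared error $\epsilon$ is $\Theta(D^k)$. For a continuous nonpolynomial $h$, no width polynomial in $D$ approximates $h(\hat p)$ with vanishing error.*

The function $\mathrm{He}_k(\hat p)$ is a polynomial of order $M=4k$ in the amplitudes and their conjugates. When $D=d-1$, the factor left open in Ref. [1] is therefore $\Theta(d^{M/4})$ for this target, even at constant relative error.

We now fix the register and let the error tend to zero. Write $\sigma(x)=1/(1+e^{-x})$.

**Theorem 3.** *Fix $n$, an admissible family with $D\ge3$, a gain $a>0$ and a threshold $c\in\mathbb R$. There are constants $b_1,b_2>0$, depending on these data, such that for all large $m$,*

$$e^{-b_2m^{1/(D-1)}}\le\mathcal E_m\big(\sigma(a(p-c))\big)\le e^{-b_1m^{1/(D-1)}}.\tag{7}$$

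The proof is in Appendix C. Its upper bound uses the freedom to choose the activations in (1). Already on two qubits, no finite DQNN represents a sigmoid of the one-qubit purity, and the best error is $e^{-\Theta(\sqrt m)}$. Table I summarizes the comparison.

| Target | Regime | Two-copy neurons | Duplication-free neurons |
|---|---|---|---|
| $\mathrm{He}_k(\hat p)$ | fixed relative error, $D\to\infty$ | $1$ | $\Theta(D^k)$ |
| $\sigma(a(p-c))$ | fixed register, error $\epsilon\to0$ | $1$ | $\Theta(\log^{D-1}(1/\epsilon))$ |

*Table I. The width needed with and without duplication.*

## V. Comparison with classical ridge networks

Our constructions feed the $D$ numbers $\langle P\rangle$ into a classical ridge network. Theorems 2 and 3 say that, for these targets, training arbitrary observables saves at most a constant factor over that strategy. The resulting laws resemble the polynomial staircase for random features [15] and the rates for ridge approximation of radial functions [16].

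The classical lower bounds do not imply ours. A DQNN can use all $d^2$ Pauli expectation values, and on pure states these satisfy many nonlinear relations. The relations can give large savings. For example, the purity of $n-1$ qubits involves $4^{n-1}-1$ squared Pauli expectation values. It equals the purity of the remaining qubit, so three neurons compute it exactly. Our results rule out such savings for admissible families.

## VI. Entanglement recognition

Consider the task of deciding whether half of a random state has above-average purity. Here $n$ is even, $D=d-1$, and the label is $\operatorname{sign}\hat p$. For $h=\operatorname{sign}$, Sheppard's formula gives $\sum_jh_j^2s^j=\frac2\pi\arcsin s$. Theorem 2 then yields Table II.

| Width | Limiting mean squared error |
|---|---|
| $m\ll d$ | $1$ |
| $d\ll m\ll d^3$ | $1-2/\pi\approx0.363$ |
| $d^3\ll m\ll d^5$ | $1-7/(3\pi)\approx0.257$ |
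| $d^5\ll m\ll d^7$ | $1-149/(60\pi)\approx0.210$ |

*Table II. The best DQNN error for a threshold on the half-system purity.*

The Hermite tail is asymptotic to $(2/\pi)^{3/2}k^{-1/2}$. Thus the exponent of $d$ needed for limiting error $\epsilon$ is asymptotic to $(2/\pi)^3\epsilon^{-2}$ as $\epsilon\to0$.

## VII. Conclusion

Removing duplication saves qubits at a cost in width. For functions of the purity and the collision probability, we have determined the order of this cost on large registers and at high accuracy.

The results have three limits of scope. First, they treat expectation values as exact. Estimating $\hat p$ to fixed precision takes a number of shots polynomial in $d$, which we do not count. Second, they concern one classical hidden layer, as does the universality theorem of Ref. [1]. A nonlinear output node, like the one added in that paper's regression experiment, computes $h(\hat p)$ from $D$ neurons. Theorems 2 and 3 therefore also measure how much that extra node can save. Third, the inputs are complex states. The width for real amplitude-encoded data remains open, because the bra and ket can then no longer be varied independently.

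## Appendix A: Proof of Theorem 1

Let $z\in\mathbb C^d$ have the law $\mu$ with density $\pi^{-d}e^{-|z|^2}$. Then $\psi=z/|z|$ is Haar-distributed and independent of $|z|$, and

$$\mathbb E|z|^{2j}=(d)_j:=d(d+1)\cdots(d+j-1).$$

We regard functions of $\psi$ as functions of $z$. An unsubscripted norm is the $L^2(\mu)$ norm, and $\|\cdot\|_s$ is the Schatten $s$-norm.

Write $\partial_i=\partial/\partial z_i$ and $\bar\partial_i=\partial/\partial\bar z_i$. A tuple $\mathbf i\in[d]^k$ used as a subscript on $\bar z$, $\partial$ or $\bar\partial$ denotes the product over its entries. The Wick ordering of a polynomial $f$ is ${:}f{:}=\exp(-\sum_i\partial_i\bar\partial_i)f$. If $f$ is homogeneous of degree $t$, this is its projection onto the $t$-th Wiener chaos.

For a $d^k\times d^k$ matrix $M(z)$ of holomorphic polynomials, put

$$W_M={:}\sum_{\mathbf i,\mathbf j}\bar z_{\mathbf i}M_{\mathbf{ij}}\bar z_{\mathbf j}{:}\;=e^{|z|^2}\sum_{\mathbf i,\mathbf j}\partial_{\mathbf i}\partial_{\mathbf j}\big(M_{\mathbf{ij}}e^{-|z|^2}\big).$$

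For every polynomial $F(z,\bar z)$, integration by parts gives

$$\mathbb E[F\overline{W_M}]=\mathbb E\operatorname{Tr}(M^\dagger H),\qquad H_{\mathbf{ij}}=\bar\partial_{\mathbf i}\bar\partial_{\mathbf j}F.\tag{A1}$$

**Lemma 1.** *For every $q\in Q_m$,*

$$|\mathbb E[q\overline{W_M}]|\le2^k\sqrt{(2k)!}\,\Big(2^k(k+1)\,m\,\mathbb E\|M\|_4^4\Big)^{1/4}\|q\|.$$

*Proof.* Each neuron is a function of the pair $(z^\dagger Bz,z^\dagger z)$. The law of this pair has a finite exponential moment, so polynomials are dense in its $L^2$ space. It therefore suffices to prove the inequality with $q$ replaced by

$$F=\sum_{j=1}^mG_j(z^\dagger B_jz,z^\dagger z),$$

where the $G_j$ are polynomials.

Let $\nu$ have density $(2/\pi)^de^{-2|z|^2}$, and let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto holomorphic functions. Let $\mathcal A_\ell$ be the space of homogeneous holomorphic polynomials of degree $\ell$. It has the orthonormal basis $e_\alpha=(\sqrt2z)^\alpha/\sqrt{\alpha!}$ with $|\alpha|=\ell$. For the weights $w_\ell=2^{-\ell-d}$, the exponential series gives

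$$\sum_\alpha w_{|\alpha|}|e_\alpha|^2\,d\nu=d\mu,\qquad\sum_\ell w_\ell\dim\mathcal A_\ell=1.\tag{A2}$$

On $\mathcal A_\ell\otimes\mathbb C^{d^k}$, define $S_\ell v=Mv$ and $T_\ell v=\Pi(Hv)$. Since $Mv$ is holomorphic, (A1) and (A2) imply

$$\sum_\ell w_\ell\operatorname{Tr}(S_\ell^\dagger T_\ell)=\mathbb E[F\overline{W_M}].\tag{A3}$$

We bound this sum using three estimates.

*The rank of $T_\ell$.* Consider one summand $G(z^\dagger Bz,z^\dagger z)$. The $\bar\partial_i$ derivatives of its two arguments are $(Bz)_i$ and $z_i$, which are holomorphic. Hence

$$\bar\partial_{\mathbf j}G=\sum_{s=0}^kG^{(s,k-s)}\,u_{s,\mathbf j}(z),$$

where $G^{(s,k-s)}$ is a partial derivative of $G$, and $u_{s,\mathbf j}\in\mathcal A_k$ is the coefficient of $\lambda^s$ in $\prod_{i\in\mathbf j}(\lambda Bz+z)_i$.

Suppose that $\sum_{\mathbf j}u_{s,\mathbf j}v_{\mathbf j}=0$ for every $s$ and every summand. Then $\sum_{\mathbf j}v_{\mathbf j}\bar\partial_{\mathbf j}F=0$, and applying $\bar\partial_{\mathbf i}$ gives $Hv=0$. These conditions are $m(k+1)$ linear equations with values in $\mathcal A_{\ell+k}$. Since $w_\ell=2^kw_{\ell+k}$, we obtain

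$$\sum_\ell w_\ell\operatorname{rank}T_\ell\le2^k(k+1)m.\tag{A4}$$

*The 2-norm of $T_\ell$.* The complex Hermite polynomials $e_{\alpha,\beta}$ form an orthonormal basis of $L^2(\nu)$. They satisfy $e_{\alpha,0}=e_\alpha$, and $\bar\partial_i$ lowers $\beta_i$ by one with coefficient $\sqrt{2\beta_i}$. For a polynomial $\Phi=\sum\Phi_{\alpha\beta}e_{\alpha,\beta}$ and $|\beta|=2k$, it follows that

$$\|\Pi\bar\partial^\beta\Phi\|_{L^2(\nu)}^2=4^k\beta!\sum_\alpha|\Phi_{\alpha\beta}|^2.$$

Each such $\beta$ arises from $(2k)!/\beta!$ pairs $(\mathbf i,\mathbf j)$, so

$$\sum_{\mathbf i,\mathbf j}\|\Pi\bar\partial_{\mathbf i}\bar\partial_{\mathbf j}\Phi\|_{L^2(\nu)}^2\le4^k(2k)!\,\|\Phi\|_{L^2(\nu)}^2.$$

Apply this to $\Phi=e_\alpha F$, whose derivatives are $e_\alpha H_{\mathbf{ij}}$. By (A2),

$$\sum_\ell w_\ell\|T_\ell\|_2^2\le4^k(2k)!\,\|F\|^2.\tag{A5}$$

*The 4-norm of $S_\ell$.* The operator $S_\ell^\dagger S_\ell$ is multiplication by $M^\dagger M$ followed by an orthogonal projection. Dropping the projection and using (A2) gives

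$$\sum_\ell w_\ell\|S_\ell\|_4^4=\sum_\ell w_\ell\|S_\ell^\dagger S_\ell\|_2^2\le\mathbb E\|M\|_4^4.\tag{A6}$$

Finally, Hölder's inequality for Schatten norms gives

$$|\operatorname{Tr}S_\ell^\dagger T_\ell|\le\|S_\ell\|_4(\operatorname{rank}T_\ell)^{1/4}\|T_\ell\|_2.$$

Insert this in (A3), apply Hölder's inequality in $\ell$ with exponents $4,4,2$, and use (A4)–(A6). ∎

To prove Theorem 1, let $M(z)$ be the vector $Oz^{\otimes2k}$ arranged as a $d^k\times d^k$ matrix. Then $MM^\dagger=|z|^{4k}\rho_\psi$. The partial-trace condition makes $|z|^{4k}f$ harmonic, so $W_M=|z|^{4k}f$. Applying (A1) to $F=W_M$, for which $H=(2k)!\,M$, gives

$$(d)_{4k}\|f\|^2=(2k)!\,(d)_{2k}\,\mathbb E\operatorname{Tr}\rho_\psi.$$

We also have $\mathbb E[qW_M]=(d)_{2k}\mathbb E[qf]$ and $\mathbb E\|M\|_4^4=(d)_{4k}\mathbb E\operatorname{Tr}\rho_\psi^2$. Lemma 1 therefore yields

$$|\mathbb E[qf]|^2\le4^k\left(\frac{(d)_{4k}}{(d)_{2k}^2}\right)^{3/2}\sqrt{\frac{2^k(k+1)m}{r(O)}}\;\|f\|^2\|q\|^2.$$

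The ratio in parentheses is at most $\binom{4k}{2k}$. The theorem follows from $\|f-q\|^2\ge\|f\|^2-|\mathbb E[qf]|^2/\|q\|^2$ for $q\neq0$. ∎

## Appendix B: Proof of Theorem 2

We use four standard results.

* **Hypercontractivity** [17]. On polynomials of fixed degree in Gaussian variables, the $L^s$ norms for $1\le s<\infty$ are equivalent, with constants independent of the dimension.
* **The fourth moment theorem** of Nualart, Peccati and Ortiz-Latorre [17, Theorem 5.2.7]. Consider a sequence of unit-variance variables $U$ in the fourth Wiener chaos. Suppose that the contractions of each kernel with itself over one, two and three indices tend to zero in norm. Then $U\to N(0,1)$ in law and $|\nabla U|^2\to4$ in $L^2$.
* **The noncommutative Khintchine inequality** [18]. A matrix $V$ that is linear in centered Gaussian variables satisfies $\mathbb E\|V\|_8^8\le C\max\{\operatorname{Tr}(\mathbb EVV^\dagger)^4,\operatorname{Tr}(\mathbb EV^\dagger V)^4\}$, with $C$ absolute.
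* **Limited independence** [19]. There are $L$ unbiased $2k$-wise independent signs on a probability space with at most $C_kL^k$ points.

### 1. The two-copy observable in Gaussian space

Put $\lambda_P=1$ for $P\in\mathcal P$ and $\lambda_I=-D/(d+1)$, so that $|\lambda_P|\le1$ on $\mathcal G$. Define

$$u=\sum_{P\in\mathcal G}\lambda_P(z^\dagger Pz)^2=\bar z^TK(z)\bar z,\qquad K(z)=\sum_{P\in\mathcal G}\lambda_P(Pz)(Pz)^T.$$

The operator $\sum_i\partial_i\bar\partial_i$ sends $(z^\dagger Pz)^2$ to $2|z|^2$ for $P\ne I$, and it sends $|z|^4$ to $2(d+1)|z|^2$. Thus $u$ is harmonic and lies in the fourth chaos. In particular it has mean zero, so $u=|z|^4(p-\mathbb Ep)$.

Let $\varepsilon_{PP'}$ be $1$ if $P$ and $P'$ commute and $-1$ otherwise. By (A1) and the identity $\mathbb E(z^\dagger Az)^2=(\operatorname{Tr}A)^2+\operatorname{Tr}A^2$,

$$\|u\|^2=2\mathbb E\|K\|_2^2=2d^2\sum_P\lambda_P^2+2d\sum_{P,P'}\lambda_P\lambda_{P'}\varepsilon_{PP'}.$$

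Each sum $\sum_{P'\in\mathcal G}\varepsilon_{PP'}$ is a character sum, so it equals $0$ or $D+1$. Since $0\le1-\lambda_I\le2$, the last double sum is at least $-4(D+1)$. Hence

$$\|u\|^2\ge d^2D\qquad(d\ge16).\tag{B1}$$

Put $U=u/\|u\|$, so that $U=\hat p\,|z|^4/\sqrt{(d)_4}$.

### 2. Hermite polynomials and Wick powers

Every flattening of the tensor $\sum_P\lambda_PP_{ii'}P_{jj'}$ into a matrix has operator norm at most $d$. There are three cases.

* Two of the balanced flattenings are $\sum\lambda_PP\otimes P$ and $\sum\lambda_PP\otimes P^T$. Their norms are at most $D+1$.
* The third balanced flattening is $\sum\lambda_P\operatorname{vec}(P)\operatorname{vec}(P)^T$. Its norm is at most $d$, by orthogonality of the Pauli strings.
* Separating one index from the other three gives the Gram matrix $d(\sum\lambda_P^2)I\le d^2I$.

Passing to the $2d$ real standard Gaussian coordinates and symmetrizing preserve this bound. By (B1), the flattenings of the kernel of $U$ have operator norm at most $D^{-1/2}$. The kernel has bounded Frobenius norm, so its contractions have norm $O(D^{-1/2})$. The fourth moment theorem therefore applies.

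Let $N=-\nabla^2+x\cdot\nabla$ be the number operator in the real coordinates $x$. It acts as multiplication by $t$ on the $t$-th chaos. From $NU=4U$ and the Hermite differential equation,

$$(N-4j)\mathrm{He}_j(U)=(4-|\nabla U|^2)\,\mathrm{He}_j''(U).$$

The right side tends to zero in $L^2$, by Hölder's inequality and hypercontractivity. Hence $\mathrm{He}_j(U)$ differs by $o(1)$ from its projection onto chaos $4j$, which is ${:}U^j{:}$.

The factor $|z|^4/\sqrt{(d)_4}$ is independent of $\hat p$ and tends to $1$ in every $L^s$ with $s<\infty$. Consequently $\hat p\to N(0,1)$ in law, each moment of $\hat p$ stays bounded, and

$$\|\mathrm{He}_j(\hat p)-{:}U^j{:}\|\to0.\tag{B2}$$

In particular, $\mathbb E\,\phi(\hat p)$ tends to its Gaussian value whenever $\phi$ is almost everywhere continuous and of polynomial growth.

### 3. The lower bound

Let $V(z)$ be the $d\times(D+1)$ matrix with columns $Pz$, for $P\in\mathcal G$. Then $K=V\operatorname{diag}(\lambda)V^T$, so $\|K\|_4^4\le\|V\|_8^8$. We have $\mathbb EVV^\dagger=(D+1)I_d$ and $\mathbb EV^\dagger V=dI_{D+1}$. Since $D+1\le d$, the Khintchine inequality and hypercontractivity give

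$$\mathbb E\|K\|_4^{4j}\le C_j(d^4D)^j.$$

Take $M=(K/\|u\|)^{\otimes j}$. Then $W_M={:}U^j{:}$, and (B1) gives $\mathbb E\|M\|_4^4\le C_jD^{-j}$. By Lemma 1 and (B2), uniformly over $q\in Q_m$,

$$|\mathbb E[q\,\mathrm{He}_j(\hat p)]|\le\Big(C_j(m/D^j)^{1/4}+o(1)\Big)\|q\|.\tag{B3}$$

Now let $m=o(D^{k+1})$ and $f=h(\hat p)$. Since $0\in Q_m$, we need only consider $q$ with $\|q\|\le2\|f\|=O(1)$. Fix $J>k$, and put

$$\phi=\sum_{j=k+1}^Jh_j\mathrm{He}_j/\sqrt{j!},\qquad\tau=\sum_{j=k+1}^Jh_j^2.$$

By (B3), $\mathbb E[q\,\phi(\hat p)]\to0$ uniformly over these $q$. Both $\mathbb E[f\phi(\hat p)]$ and $\|\phi(\hat p)\|^2$ tend to $\tau$. The Cauchy–Schwarz inequality gives $\liminf\mathcal E_m(f)\ge\tau$. Letting $J\to\infty$ proves part 2.

### 4. The upper bound

It suffices to show that every polynomial of degree at most $k$ in $p$ has width at most $C_kD^k$. We can then use the truncated Hermite series of $h$. The case $k=0$ is trivial. For $k\ge1$ we use limited independence, as in Kuperberg's cubature formulas [20].

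Take $2k$-wise independent signs $\zeta_{P,i}$, for $P\in\mathcal P$ and $1\le i\le k$, on at most $C_kD^k$ sample points. For $0\le s\le k$, put

$$B_{s,\zeta}=\sum_{P\in\mathcal P}\sum_{i\le s}\zeta_{P,i}P.$$

For $j\le k$, the moment $\mathbb E_\zeta\langle B_{s,\zeta}\rangle^{2j}$ is the same as for fully independent signs. It is therefore $(2j)!$ times the coefficient of $t^{2j}$ in

$$\exp\Big(s\sum_{P\in\mathcal P}\log\cosh(t\langle P\rangle)\Big).$$

This moment is a polynomial in $s$ of degree at most $j$, and its $s^j$ coefficient is $(2j)!\,(p/2)^j/j!$. Its $j$-th finite difference on $s=0,\dots,j$ equals $(2j)!\,(p/2)^j$. Thus $1,p,\dots,p^k$ are all sums of functions of the same $O(D^k)$ expectation values $\langle B_{s,\zeta}\rangle$. This proves part 1. ∎

**Remark 1.** The sigmoids $\sigma(a(x-c))$ with $a>0$ and $c\in[0,1]$ suffice for this construction. As $a\to0^+$, their divided differences of order $2k+1$ in $a$ converge, uniformly on bounded intervals, to $\sigma^{(2k+1)}(0)(x-c)^{2k+1}/(2k+1)!$. The odd derivatives of $\sigma$ at zero are nonzero. For $2k+2$ distinct values of $c$, these limits span the polynomials of degree at most $2k+1$. Each neuron above can therefore be replaced by $(2k+2)^2$ sigmoids with arbitrarily small error. After rescaling, each $\langle B_{s,\zeta}\rangle$ is the expectation value of $Z$ on one ancilla following a suitable circuit.

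## Appendix C: Proof of Theorem 3

Constants in this appendix may depend on $n,\mathcal P,a,c$, but not on $m$, $k$ or the network. Write

$$h(s)=\sigma(a(s-c)),\qquad\phi(y)=h(y\cdot y),\qquad x=(\langle P\rangle)_{P\in\mathcal P},$$

where the dot product is bilinear. The target is $f=\phi(x)$.

### 1. The upper bound

The function $h$ is analytic near $[0,D]$. By Bernstein's theorem, polynomials of degree $k$ approximate it there with error $e^{-\Omega(k)}$. Choose $\binom{2k+D-1}{D-1}$ real linear forms whose $2k$-th powers span the forms of degree $2k$ in $x$. Differentiation shows that their lower powers span the forms of each lower degree. Every polynomial of degree at most $2k$ in $x$ therefore has width $O(k^{D-1})$. This gives the upper bound in (7).

### 2. Two preliminary estimates

Let $t_k$ be the Taylor coefficients of $h$ at zero. The nearest poles of $h$ are $s_0=c+i\pi/a$ and $\bar s_0$. Both are simple with residue $1/a$, so

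$$t_k=-\tfrac2a\operatorname{Re}s_0^{-k-1}+o(|s_0|^{-k}).$$

Since $s_0$ is not real, at least one of any two consecutive large indices satisfies

$$|t_k|\ge e^{-O(k)}.\tag{C1}$$

Next consider polynomials of degree less than $t$ in a fixed number of variables. Their largest coefficient, their supremum on a fixed polydisc, and their $L^2$ norm on a fixed real cube agree up to factors $e^{O(t)}$. This follows from Cauchy's estimates and the Legendre expansion. In particular, there is $A\ge2$ such that the supremum on the unit polydisc is at most $A^t$ times the normalized $L^2$ norm on its real cube.

Suppose that $G$ is holomorphic with $|G|\le\Lambda$ on the polydisc of radius $r$ about zero. Put $\delta=r/(2A)$, and let $E$ be the real cube of half-width $\delta$, with normalized measure. On the polydisc of radius $\delta$, the function $G$ differs from its Taylor polynomial of degree less than $t$ by at most $2\Lambda(2A)^{-t}$. Applying the polynomial bound after rescaling gives

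$$\sup_{|\zeta|_\infty\le\delta}|G(\zeta)|\le A^t\|G\|_{L^2(E)}+4\Lambda2^{-t}\qquad(t\ge1).\tag{C2}$$

### 3. An operator that annihilates the network

Let $q\in Q_m$. By density we may assume that its activations are polynomials. We write $\langle B\rangle=z^\dagger Bz/|z|^2$ for $z\ne0$.

Let $V(z)$ be as in Appendix B, and put $V_0=V(\psi_0)$ and $\Delta(z)=\det(V_0^\dagger V(z))$. Admissibility gives $\Delta(\psi_0)=1$. The rows $v_P(z)$ of $\operatorname{adj}(V_0^\dagger V(z))V_0^\dagger$ are holomorphic and homogeneous of degree $D$. For $P,P'\in\mathcal G$, the product $v_P(z)\cdot P'z$ equals $\Delta(z)$ if $P=P'$ and vanishes otherwise.

For $P\in\mathcal P$, define $X_P=\sum_iv_{P,i}(z)\bar\partial_i$. These operators commute, and they annihilate $|z|^2$ and all holomorphic functions. Moreover,

$$X_P\langle B\rangle=\ell_{B,P}(z)/|z|^2,\qquad\ell_{B,P}=v_P\cdot Bz\in\mathcal A_{D+1}.$$

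Let $R(z,\xi)=\sum_{|\beta|=k}R_\beta(z)\xi^\beta$, with $\xi\in\mathbb C^D$ and $R_\beta\in\mathcal A_k$. Put $L=\sum_\beta R_\beta X^\beta$. The chain rule gives

$$L\,g(\langle B\rangle)=|z|^{-2k}R(z,\ell_B(z))\,g^{(k)}(\langle B\rangle),\tag{C3}$$

$$Lf=k!\left(\frac{\Delta}{|z|^2}\right)^k\Gamma(z,x(z)),\qquad\Gamma(z,y):=\frac{R(z,\partial_y)\phi(y)}{k!}.\tag{C4}$$

The space of such $R$ has dimension $\binom{k+D-1}{D-1}\dim\mathcal A_k$. Each polynomial $R(z,\ell_B(z))$ lies in $\mathcal A_{(D+2)k}$, whose dimension is at most $(D+2)^{d-1}\dim\mathcal A_k$. Choose $k=\Theta(m^{1/(D-1)})$ so that (C1) holds and

$$\binom{k+D-1}{D-1}>m(D+2)^{d-1}.$$

Then some nonzero $R$ makes (C3) vanish for all $m$ neurons, so $Lq=0$. Normalize $R$ so that its largest coefficient has modulus one.

### 4. A lower bound on $Lf$

Cauchy's estimates give $|\Gamma|\le e^{O(k)}$ on a fixed complex neighborhood of $(\psi_0,0)$. We claim that on every smaller fixed neighborhood,

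$$\sup|\Gamma|\ge e^{-O(k)}.\tag{C5}$$

By the comparison of polynomial norms, we can choose $z$ near $\psi_0$ so that $b(\xi)=R(z,\xi)$ has a coefficient of modulus at least $e^{-O(k)}$. Let $\bar b$ have the conjugate coefficients, and let $\xi$ be a real standard Gaussian vector. The identity $(y\cdot y)^k=\frac{2^kk!}{(2k)!}\mathbb E(\xi\cdot y)^{2k}$ gives

$$\bar b(\partial_y)\Gamma(z,y)\big|_{y=0}=2^kt_k\,\mathbb E|b(\xi)|^2.$$

Projecting $b$ onto its top chaos shows that

$$\mathbb E|b(\xi)|^2\ge\sum_\beta\beta!\,|b_\beta|^2\ge k!\,e^{-O(k)}.$$

On the other hand, Cauchy's estimates bound $|\bar b(\partial_y)\Gamma(z,0)|$ by $k!\,e^{O(k)}\sup|\Gamma|$. Together with (C1), this proves (C5).

Put $\gamma(z)=\Gamma(z,x(z))$, and let $\zeta\in\mathbb R^{2d}$ be the real coordinates of $z-\psi_0$. Extending $\gamma$ holomorphically in $\zeta$ amounts to replacing $\bar z$ by an independent variable $w$. The extension is $\Gamma(z,y)$ with $y_P=(w\cdot Pz)/(w\cdot z)$. Fix a radius $r$ so small that, on the polydisc $|\zeta|_\infty\le r$, this extension is bounded by $e^{O(k)}$ and both $|\Delta|$ and $|w\cdot z|$ are at least $1/2$.

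The map $(z,w)\mapsto(z,y)$ is a submersion at $(\psi_0,\bar\psi_0)$, because the vectors $P\psi_0$ are independent. It therefore maps the polydisc of radius $\delta=r/(2A)$ onto a set containing a fixed neighborhood of $(\psi_0,0)$. By (C5), the left side of (C2) for $G=\gamma$ is at least $e^{-O(k)}$. Taking $t$ to be a sufficiently large multiple of $k$ gives

$$\|\gamma\|_{L^2(E)}\ge e^{-O(k)}.\tag{C6}$$

### 5. Integration by parts

On the doubled cube $2E$, define

$$\eta=\prod_{i=1}^{2d}\Big(1-\frac{\zeta_i^2}{4\delta^2}\Big)^k,\qquad\chi=\eta\,\bar\gamma\,\Big(\frac{|z|^2}{\Delta}\Big)^k.$$

The function $\eta$ is nonnegative, is at least $e^{-O(k)}$ on $E$, and vanishes to order $k$ on the boundary of $2E$. The operator $L$ is a combination of $k$-th order $\bar\partial$ derivatives with holomorphic coefficients, so its transpose is $(-1)^kL$. Using (C4) and $Lq=0$, we obtain

$$\int_{2E}\eta|\gamma|^2=\frac1{k!}\int_{2E}\chi\,L(f-q)=\frac{(-1)^k}{k!}\int_{2E}(f-q)\,L\chi.$$

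By (C6), the left side is at least $e^{-O(k)}$. The function $\chi$ extends holomorphically to the polydisc of radius $r\ge4\delta$, where it is bounded by $e^{O(k)}$. The coefficients of $L$ obey the same bound, so Cauchy's estimates give $|L\chi|\le k!\,e^{O(k)}$ on $2E$. Since the density of $\mu$ is bounded below on $2E$, the right side is at most $e^{O(k)}\|f-q\|$ in modulus.

Thus $\|f-q\|\ge e^{-O(k)}$ with $k=\Theta(m^{1/(D-1)})$, which is the lower bound in (7). ∎
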